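# Quantum Fermi-level sweeps for constrained polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum gradient descent minimizes a polynomial in the amplitudes of a quantum state, at a cost exponential in the number of iterations. Its gradient formula comes from a decomposition of the coefficient matrix into tensor products. We ask whether, given the factors of this decomposition, the exponential cost is needed to reach a stationary point that is no worse than the initial guess. For attractive polynomials, which include Hartree energies with attractive interactions of positive type, we give an algorithm whose cost is polynomial in the degree, the inverse relative accuracy and the number of qubits. It needs no spectral gap, contraction or weak nonlinearity. For every polynomial, we show that a short circuit prepares such a point from one copy of the initial state with inverse-polynomial probability. Polynomially many copies suffice to identify this circuit, although our search for it takes exponential time. Both results follow from a Hellmann–Feynman identity that holds without a gap.

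## 1 Introduction

Mean-field energies and tensor norms lead to the optimization of polynomials over unit vectors. A quantum computer stores a unit vector of dimension $N$ in $\log N$ qubits, and Rebentrost, Schuld, Wossnig, Petruccione and Lloyd [1] showed how to run gradient descent and Newton's method in this encoding. Every iteration uses up several copies of the previous iterate, so the cost grows exponentially with the number of iterations. Gradient descent may need about $1/\epsilon^2$ iterations to reach a gradient of size $\epsilon$. The resulting guarantee is therefore exponential in $1/\epsilon$.

Later algorithms make a step cheaper or admit more polynomials [2–5], but the cost still multiplies from step to step. This includes the method of Li *et al.* [2], which assumes a tensor decomposition as we do. The growth can be moved from depth to width [6], and it is tolerable when rapid convergence keeps the number of steps small [7]. For nonlinear evolution, efficient algorithms are known when dissipation dominates the nonlinearity [8], and lower bounds are known for unstable flows [8, 9]. Variational methods [10] have no general convergence guarantee. Chen, Huang, Preskill and Zhou [11] find local minima efficiently, but for an energy that is linear in the density matrix and with respect to thermal perturbations.

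In this work, we start from the tensor decomposition that [1] uses only as a formal device. If its factors are accessible, the gradient operator at a point is specified by classical numbers, which can be copied. This removes one source of exponential growth. A second source remains: gradient steps are not unitary, and their success probabilities multiply. No algorithm that prepares the iterates can avoid this cost (Section 2.2). We ask whether it can be avoided by an algorithm that only has to deliver a stationary point no worse than the initial guess.

We give two answers. For attractive polynomials, such a point can be found in polynomial time (Result 3). For all polynomials, such a point has a polynomial-size preparation circuit (Result 4), which can be identified from polynomially many copies of the initial state (Result 5). To our knowledge, the previous guarantees for these tasks were exponential in the inverse accuracy, already for quartic polynomials.

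The idea is to postselect only once. We store a mean-field Hamiltonian classically, together with a Fermi level, and we move the quantum state only by unitaries. The candidate solution is the part of the state at the Fermi level. As the level is lowered, the weight below it must eventually vanish. We arrange that it can do so only if some candidate is self-consistent.

Our unitary is a form of quasi-adiabatic continuation [12], with a kernel related to that of quantum belief propagation [13]. Unlike the gapless adiabatic theorem [14], it needs no smooth spectral projection. For commuting matrices, our identity is a smoothed form of the known derivative of a quantile [15]. We also use linear mixing from self-consistent field iteration, the tangent bounds of the concave-convex procedure [16], and the forward and backward averaging of the Lyapunov–Perron method.

## 2 Problem statement

### 2.1 Polynomials with a tensor decomposition

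Let
$$
A=\sum_{\alpha=1}^K c_\alpha\,A^\alpha_1\otimes\cdots\otimes A^\alpha_p,\qquad \Lambda=\sum_\alpha|c_\alpha|,
$$
where the $c_\alpha$ are real and the $A_i^\alpha$ are real symmetric $N\times N$ matrices of norm at most one. The objective function is
$$
f(x)=(x^{\otimes p})^TA\,x^{\otimes p}=\sum_\alpha c_\alpha\prod_{i=1}^p a_i^\alpha(x),\qquad a_i^\alpha(x)=x^TA_i^\alpha x .
$$
This is the polynomial of [1] without its factor $1/2$. On the unit sphere, terms of lower even degree are included by taking some factors to be the identity. We have $\nabla f(x)=2D(x)x$, with the gradient operator
$$
D(x)=\sum_\alpha c_\alpha\sum_{j=1}^p\Big(\prod_{i\ne j}a_i^\alpha(x)\Big)A_j^\alpha .
$$
We call
$$
L(x)=D(x)-(p-1)f(x)I
$$
the *tangent Hamiltonian*. For unit vectors $u$ and $x$, the number $u^TL(x)u$ is the first-order expansion of $f$ in the variables $a_i^\alpha$, taken at $x$ and evaluated at $u$. In particular, $x^TL(x)x=f(x)$.

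We call $f$ *attractive* if
$$
f(u)\le u^TL(x)u\qquad\text{for all unit vectors }u,x. \tag{1}
$$
This holds whenever $\mathrm{tr}(A\rho^{\otimes p})$ is concave in the density matrix $\rho$. An example is
$$
f(x)=x^TBx-\sum_k b_k\,(x^TC_kx)^2,\qquad b_k\ge0, \tag{2}
$$
where the matrices need not commute. Such functions can have exponentially many local minima. Taking $B=0$, $b_k=1$ and $C_k$ the Pauli $Z$ on qubit $k$ makes every basis state a strict one.

### 2.2 Stationary points on the sphere

The gradient along the sphere is
$$
\operatorname{grad}f(x)=(I-xx^T)\nabla f(x)=2\big(L(x)-f(x)I\big)x .
$$

**Problem 1.** *Given an initial unit vector $x_0\in\mathbb R^N$ and $0<\epsilon\le\Lambda$, find a unit vector $y\in\mathbb R^N$ with*
$$
\|\operatorname{grad}f(y)\|\le\epsilon,\qquad f(y)\le f(x_0)+\epsilon .
$$

We ask for a classical description of a circuit that prepares $|y\rangle$ from $|x_0\rangle$. The same solution can then be prepared as often as needed.

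Neither the gradient descent iterates nor true local minima can be prepared efficiently in general. Let $f(x)=-x_w^2$ for a hidden index $w$, and let $x_0$ be uniform. This polynomial is attractive, and its only local minima are $\pm|w\rangle$. A gradient step of size $1/2$ doubles $x_w$ relative to the other entries, so $k=\lceil\frac12\log_2N\rceil$ steps reveal $w$ with constant probability. Both tasks therefore need $\Omega(\sqrt N)=\Omega(2^k)$ queries [17].

Our costs depend on the inverse relative accuracy
$$
M=3p^2\Lambda/\epsilon .
$$
In all derivations we rescale $f$ and $\epsilon$ so that $\Lambda=1/(3p^2)$ and $\epsilon=1/M\le1/3$.

## 3 Quantum sweep algorithm

### 3.1 Data input model

A unitary $U$ *block-encodes* $B$ if $(\langle0|\otimes I)U(|0\rangle\otimes I)=B$.

**Oracle 1 (Initial state).** *Each call supplies one copy of $|x_0\rangle$.*

**Oracle 2 (Factors).** *We can apply the $n$-qubit unitary $\sum_{\alpha,i}|\alpha,i\rangle\langle\alpha,i|\otimes U_i^\alpha$, its inverse and their controlled versions, where $U_i^\alpha$ block-encodes $A_i^\alpha$. We know $\Lambda$, and can sample $\alpha$ with probability $|c_\alpha|/\Lambda$ together with the sign of $c_\alpha$.*

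Oracle 1 need not be invertible. Sparse access to the factors gives Oracle 2, with the sparsities absorbed into the $c_\alpha$ [18].

The Hamiltonians that we store have the form $h_0I+\sum h_i^\alpha A_i^\alpha$. We always regard them together with their coefficient lists. The *weight* of such a matrix is the $\ell^1$ norm of its list, and it bounds the operator norm. The weight of $L(x)$ is at most $(2p-1)\Lambda\le1$.

Circuits are compiled to an error $\xi$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(M/\xi)$.

### 3.2 Single transport step

For a real symmetric $X$ and a real unit vector $z$, define
$$
P(X,z)=z^T(I-\tanh X)z .
$$
If $X=\beta(H-E)$, this is twice the Fermi occupation of $z$ at Fermi level $E$. For a real symmetric perturbation $V$, define
$$
G(X,V)=-i\int_{-\infty}^{\infty}\frac{\operatorname{sgn}s}{e^{\pi|s|}+1}\,e^{isX}Ve^{-isX}\,ds . \tag{3}
$$

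**Result 1 (Hellmann–Feynman identity without a gap).** *The matrix $G=G(X,V)$ is real and antisymmetric, and $\|G\|\le\|V\|/2$. With $v=\operatorname{sech}(X)z$,*
$$
\big|P(X+V,e^{-G}z)-P(X,z)+v^TVv\big|\le3\|V\|^2 .
$$

Thus, after transport by $e^{-G}$, the occupation responds to $V$ through a single vector $v$. This vector is concentrated at the Fermi level and does not depend on $V$.

To prove this, first note that the kernel in (3) has absolute integral $2\ln2/\pi<1/2$, which bounds $\|G\|$. In a real eigenbasis of $X$ with eigenvalues $\lambda_a$, we have $G_{ab}=\kappa(\lambda_a-\lambda_b)V_{ab}$, where
$$
\kappa(d)=\int_0^\infty\frac{2\sin(ds)}{e^{\pi s}+1}\,ds
=\sum_{k\ge1}\frac{(-1)^{k-1}\,2d}{d^2+\pi^2k^2}
=\frac1d-\frac1{\sinh d},
$$
and $\kappa(0)=0$. Since $\kappa$ is real and odd, $G$ is real and antisymmetric.

Put $Y(r)=\tanh(X+rV)$ and $Z(r)=e^{rG}Y(r)e^{-rG}$. Then $Z'(0)=Y'(0)+[G,Y(0)]$. With $d=\lambda_a-\lambda_b$, the divided-difference formula for $Y'(0)$ gives
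$$
Z'(0)_{ab}=(\tanh\lambda_a-\tanh\lambda_b)\Big(\frac1d-\kappa(d)\Big)V_{ab}
=\frac{\tanh\lambda_a-\tanh\lambda_b}{\sinh(\lambda_a-\lambda_b)}V_{ab}
=\frac{V_{ab}}{\cosh\lambda_a\cosh\lambda_b}.
$$
The last expression also holds for $d=0$, because $\tanh'=\operatorname{sech}^2$. Hence
$$
Z'(0)=\operatorname{sech}(X)\,V\operatorname{sech}(X).
$$

For the remainder, use the symmetrically summed expansion $Y(r)=\sum_{k\in\mathbb Z}R_k$, where $R_k=(X+rV-i\pi(k+\frac12))^{-1}$. We have $\|R_k\|\le1/(\pi|k+\frac12|)<1$ and $\sum_k\|R_k\|^2\le1$. Differentiating term by term gives $\|Y'\|\le\|V\|$ and $\|Y''\|\le2\|V\|^2$. Therefore
$$
\|Z''\|\le\|Y''\|+4\|G\|\,\|Y'\|+4\|G\|^2\le5\|V\|^2 .
$$
Taylor's theorem for $z^TZ(r)z$ on $[0,1]$ proves Result 1.

### 3.3 Multiple steps

Fix the parameters
$$
\gamma=\frac{\epsilon^2}{400},\quad
\beta=\frac{128}{\epsilon}\ln\frac e\epsilon,\quad
\omega_*=\frac{\epsilon}{128\beta},\quad
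\eta=\frac{\epsilon\gamma}{4000\beta^2},\quad
T=\Big\lceil\frac3{\eta\gamma}\Big\rceil .
$$
Then $\beta=\tilde O(M)$, $\omega_*=\tilde\Omega(M^{-2})$ and $T=\tilde O(M^7)$.

A *schedule* consists of a number $E_0\in[-1,1]$ and Hamiltonians $H_0,\dots,H_T$ of weight at most one, such that each $H_{t+1}-H_t$ has weight at most $2\eta$. The Fermi level falls at a constant rate, $E_t=E_0-t\eta\gamma$. Starting from $z_0=x_0$, define
$$
X_t=\beta(H_t-E_t),\qquad V_t=X_{t+1}-X_t,\qquad z_{t+1}=e^{-G(X_t,V_t)}z_t, \tag{4}
$$
$$
\omega_t=\|\operatorname{sech}(X_t)z_t\|^2,\qquad y_t=\operatorname{sech}(X_t)z_t/\sqrt{\omega_t}. \tag{5}
$$
The candidate $y_t$ is a real unit vector. It is well defined because $\operatorname{sech}(X_t)$ is invertible, and it depends on the schedule only through $E_0,H_0,\dots,H_t$. By Lemma 1 in Appendix A, a circuit with $\tilde O(M^8)$ queries turns one copy of $x_0$ into $y_t$ with heralded success probability $\omega_t$.

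The energy released at step $t$ is
$$
w_t=y_t^T(H_t-H_{t+1})y_t .
$$

**Result 2 (Sweep).** *Every schedule has the following properties.*

*(a) If $\omega_t\ge\omega_*/2$, then $\|(H_t-E_t)y_t\|\le\epsilon/4$.*

*(b) Suppose that $x_0^TH_0x_0\le E_0-\epsilon/4$ and that $w_t\ge0$ for all $t<T$. Then some $t<T$ satisfies both $\omega_t\ge\omega_*$ and $w_t\le\eta\gamma$.*

For (a), put $R=\ln(8/\omega_*)$, so that $1\le R\le12\ln(e/\epsilon)$. For $|\lambda|>R$,
$$
\lambda^2\operatorname{sech}^2\lambda\le4R^2e^{-2R}\le R^2\omega_t .
$$
Splitting the spectrum of $X_t$ at $|\lambda|=R$ gives $\|X_ty_t\|^2\le2R^2$. Since $\sqrt2R/\beta\le\epsilon/4$, this proves (a).

For (b), write $P_t=P(X_t,z_t)$. By Markov's inequality for $H_0+I\succeq0$, the probability that $x_0$ has energy above $E_0$ is at most
$$
\frac{E_0+1-\epsilon/4}{E_0+1}\le1-\frac\epsilon8 .
$$
On the remaining eigenvectors $I-\tanh X_0\succeq I$, so $P_0\ge\epsilon/8$.

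Next, $V_t=\beta(H_{t+1}-H_t+\eta\gamma I)$ has norm at most $3\beta\eta$. Result 1 gives
$$
P_{t+1}\ge P_t+\beta\omega_t(w_t-\eta\gamma)-27\beta^2\eta^2 .
$$
Suppose that no $t$ has the claimed properties. Then every step has $w_t>\eta\gamma$ or $\omega_t<\omega_*$, and in both cases the middle term is at least $-\beta\omega_*\eta\gamma$. Since $T\eta\gamma\le4$,
$$
P_T\ge\frac\epsilon8-4\beta\omega_*-\frac{108\beta^2\eta}{\gamma}\ge\frac\epsilon{16}.
$$
However, $E_T\le-2$, so $X_T\succeq\beta I$ and $P_T\le2e^{-2\beta}<\epsilon/16$. This contradiction proves (b).

We will use (a) through the quadratic form $q_t(u)=u^TH_tu$. Its gradient is $\operatorname{grad}q_t(u)=2(I-uu^T)(H_t-E_t)u$. Hence, whenever $\omega_t\ge\omega_*/2$,
$$
\|\operatorname{grad}q_t(y_t)\|\le\epsilon/2,\qquad q_t(y_t)\le E_0+\epsilon/4 . \tag{6}
$$

### 3.4 Attractive polynomials

**Result 3 (Polynomial-time algorithm).** *Let $f$ be attractive. There is a quantum algorithm that, with probability at least $2/3$, returns a circuit for a solution $y$ of Problem 1.*

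*The circuit uses one copy of $x_0$, makes $\tilde O(M^8)$ queries to Oracle 2, and has $\mathrm{poly}(M,n,\log(1/\xi))$ gates. It succeeds with heralded probability $\tilde\Omega(M^{-2})$, and then outputs $y$ to error $\xi$.*

*The algorithm runs $\tilde O(pM^{13}\log N)$ circuits of at most this size. Its total time is $\mathrm{poly}(p,\Lambda/\epsilon,n)$.*

Lemma 2 in Appendix B turns copies of any vector $y$ into a Hamiltonian $\hat L(y)$ of weight at most one with $\|\hat L(y)-L(y)\|\le\gamma$. It also estimates $f(y)$ and $q_t(y)$. Define the *excess*
$$
g_t(u)=q_t(u)-f(u).
$$

The algorithm sets $H_0=\hat L(x_0)$ and $E_0=\hat f+3\epsilon/8$, where $\hat f$ estimates $f(x_0)$ to within $\gamma$. For $t=0,\dots,T-1$ it performs the following round.

1. Run the circuit for $y_t$ repeatedly, as a test that passes if $\omega_t\ge\omega_*$ and fails if $\omega_t<\omega_*/2$. If the test fails, set $H_{t+1}=H_t$ and end the round.
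2. Estimate $g_t(y_t)$ to within $\gamma$. If the estimate is at most $3\gamma$, stop and return the circuit for $y_t$.
3. Otherwise, set $H_{t+1}=(1-\eta)H_t+\eta\hat L(y_t)$.

Only classical data pass from one round to the next. Every copy of $y_t$ is made directly from a fresh copy of $x_0$.

Assume that all tests and estimates are correct. Since $2\gamma\le\epsilon/8$, the initial values satisfy
$$
x_0^TH_0x_0+\epsilon/4\le E_0\le f(x_0)+\epsilon/2 .
$$

We first show that the algorithm stops. Otherwise it produces a full schedule. A round that ends in step 1 has $w_t=0$ and $\omega_t<\omega_*$. A round that ends in step 3 has $g_t(y_t)>2\gamma$, and so
$$
w_t=\eta\,y_t^T\big(H_t-\hat L(y_t)\big)y_t\ge\eta\big(g_t(y_t)-\gamma\big)>\eta\gamma .
$$
This contradicts Result 2(b).

Now let $t$ be the round in which the algorithm stops. Then $\omega_t\ge\omega_*/2$ and $g_t(y_t)\le4\gamma$. The matrix $H_t$ is a convex combination of estimated tangent Hamiltonians, so (1) gives $g_t\ge-\gamma$ on the whole sphere. A smooth function close to its lower bound has a small gradient. Quantitatively, Lemma 3 gives
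$$
\|\operatorname{grad}g_t(y_t)\|\le4\sqrt{5\gamma}<\epsilon/2 .
$$
Combining this with (6) and $f=q_t-g_t$, we obtain
$$
\|\operatorname{grad}f(y_t)\|\le\epsilon,\qquad f(y_t)\le E_0+\epsilon/4+\gamma\le f(x_0)+\epsilon .
$$

It remains to count resources. Allow each test and estimate a failure probability that is a small constant times $1/T$. By the Chernoff bound, step 1 takes $\tilde O(1/\omega_*)$ runs. Steps 2 and 3 need $\tilde O(p\gamma^{-2}\log N)$ copies of $y_t$. These are obtained from $\tilde O(pM^6\log N)$ runs, with the same failure probability. Multiplying by $T$ gives the stated count. Compiling the circuits to a sufficiently small inverse-polynomial error changes the distribution of all outcomes by an arbitrarily small constant. This proves Result 3.

The number of terms $K$ enters only through the width $n$ of Oracle 2. For example, consider a Hartree energy on a periodic grid of $N$ sites,
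$$
f(x)=x^TBx-\sum_{r,r'}W(r-r')\,x_r^2x_{r'}^2,\qquad W(r)=\sum_k\hat W_k\cos(k\cdot r),\quad\hat W_k\ge0 .
$$
It has the form (2), with the diagonal factors $\cos(k\cdot r)$ and $\sin(k\cdot r)$. Although $K=2N+1$, a block-encoded $B$ gives $\Lambda=1+2W(0)$. Result 3 applies whenever $\hat W$ can be sampled.

## 4 General polynomials

A general polynomial also has a repulsive part, whose tangents are lower bounds. Mixing in such a tangent raises the energy, which is the wrong sign for Result 2. The sign reverses if the repulsive field is averaged over *future* candidates. This makes the schedule depend on itself, and a fixed-point argument resolves the circularity.

**Result 4 (Short circuits for every polynomial).** *For every $f$ and $x_0$, there are a schedule and a time $t$ such that $\omega_t\ge\omega_*$ and*
$$
\|\operatorname{grad}f(y_t)\|\le0.9\,\epsilon,\qquad f(y_t)\le f(x_0)+0.9\,\epsilon .
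$$
*Hence a circuit with $\tilde O(M^8)$ queries and $\mathrm{poly}(K,M,n,\log(1/\xi))$ gates prepares a solution of Problem 1 from one copy of $x_0$, with heralded probability $\tilde\Omega(M^{-2})$.*

Define
$$
f_+(x)=\frac{p-1}2\sum_{\alpha,i}|c_\alpha|\,a_i^\alpha(x)^2,\qquad
L_+(x)=\frac{p-1}2\sum_{\alpha,i}|c_\alpha|\big(2a_i^\alpha(x)A_i^\alpha-a_i^\alpha(x)^2I\big),
$$
and put $f_-=f-f_+$ and $L_-=L-L_+$. For unit vectors $u$ and $x$,
$$
f_+(u)-u^TL_+(x)u=\frac{p-1}2\sum_{\alpha,i}|c_\alpha|\big(a_i^\alpha(u)-a_i^\alpha(x)\big)^2 .
$$
On the cube $[-1,1]^p$, the Hessian of $a_1\cdots a_p$ has zero diagonal and entries of modulus at most one, so its norm is at most $p-1$. By Taylor's theorem, the right side above is therefore an upper bound for $f(u)-u^TL(x)u$. It follows that
$$
u^TL_+(x)u\le f_+(u),\qquad f_-(u)\le u^TL_-(x)u, \tag{7}
$$
with equality at $u=x$.

The weights of $L_+$ and $L_-$ are at most $\ell_+=\frac32p(p-1)\Lambda$ and $\ell_-=(2p-1)\Lambda+\ell_+$, respectively. Our normalization gives $\ell_++\ell_-\le1$.

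Let $\mathcal C$ be the convex hull of the coefficient lists of all $L_+(x)$ with $\|x\|=1$. It is compact. We define a map on $\mathcal C^{T+1}$ in two passes. Given $(H_0^+,\dots,H_T^+)$, set $E_0=f(x_0)+\epsilon/4$ and run forward in time:
$$
H_0^-=L_-(x_0),\qquad H_t=H_t^-+H_t^+,\qquad H_{t+1}^-=(1-\eta)H_t^-+\eta L_-(y_t).
$$
Here $y_t$ is given by (4) and (5), which make sense for any sequence of Hamiltonians. Then run backward in time:
$$
\tilde H_T^+=L_+(x_0),\qquad\tilde H_t^+=(1-\eta)\tilde H_{t+1}^++\eta L_+(y_t).
$$
The map $(H_t^+)\mapsto(\tilde H_t^+)$ is continuous and sends $\mathcal C^{T+1}$ to itself. By Brouwer's theorem it has a fixed point, which we use from now on.

At the fixed point,
$$
H_t-H_{t+1}=\eta\big(H_t^--L_-(y_t)\big)+\eta\big(L_+(y_t)-H_{t+1}^+\big). \tag{8}
$$
This has weight at most $2\eta$, and $H_t$ has weight at most one, so we have a schedule. By (7), the two excesses
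$$
g_t^-(u)=u^TH_t^-u-f_-(u),\qquad g_t^+(u)=f_+(u)-u^TH_t^+u
$$
are nonnegative on the sphere. In particular, $x_0^TH_0x_0\le f(x_0)=E_0-\epsilon/4$. Moreover, (8) gives
$$
w_t=\eta\big(g_t^-(y_t)+g_{t+1}^+(y_t)\big)\ge0 .
$$

Result 2(b) now supplies a time $t$ with $\omega_t\ge\omega_*$ at which both terms in the parentheses are at most $\gamma$. The backward recursion also gives $g_t^+(y_t)=(1-\eta)g_{t+1}^+(y_t)\le\gamma$. Since $f=q_t-g_t^-+g_t^+$, equation (6) and Lemma 3 yield
$$
\|\operatorname{grad}f(y_t)\|\le\frac\epsilon2+8\sqrt\gamma=0.9\,\epsilon,\qquad
f(y_t)\le f(x_0)+\frac\epsilon2+\gamma .
$$
Together with Lemma 1, this proves Result 4.

The main resource counted in [1] is the number of copies of the initial state. Result 4 makes it polynomial for objectives of either sign.

**Result 5 (Polynomially many copies).** *For every $f$, a circuit with the resources stated in Result 4 that solves Problem 1 can be found, with probability at least $2/3$, from $\mathrm{poly}(K,M,\log N)$ copies of $x_0$ and in time $2^{\mathrm{poly}(K,M)}\mathrm{poly}(n)$.*

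We use quantum threshold search [19, Theorem 1.1] in the following form. Suppose that one of $m$ given two-outcome tests accepts a state $\sigma$ with probability at least $0.9$. Then $O(\log^2m)$ copies of $\sigma$ suffice to find, with probability at least $2/3$, a test that accepts with probability above $1/2$. The procedure goes through the tests in turn and makes a noisy threshold measurement of the number of copies that pass. It thus uses each test circuit and its inverse $O(\log^2m)$ times.

Let $\zeta=c\,\epsilon\sqrt{\omega_*}/(T\beta)$ for a small constant $c>0$. Take the schedule of Result 4, multiply its Hamiltonians by $1-\zeta$, and round all coefficients and $E_0$ to multiples of $\zeta\eta/(Kp+1)$. The outcome is again a schedule, and each $X_t$ moves by at most $3\beta\zeta$. Both $f$ and $\operatorname{grad}f$ are $O(1)$-Lipschitz in our normalization. By Lemma 1(b), the rounded schedule therefore satisfies
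$$
\omega_t\ge0.9\,\omega_*,\qquad\|\operatorname{grad}f(y_t)\|\le0.95\,\epsilon,\qquad f(y_t)\le f(x_0)+0.95\,\epsilon . \tag{9}
$$
There are $m=2^{\mathrm{poly}(K,M)}$ pairs of a schedule on this grid and a time $t$.

For each pair we build a test on $k=\mathrm{poly}(M,\log N)$ copies of $x_0$. It first estimates $\omega_t$ and rejects if the estimate is below $0.7\,\omega_*$. It then estimates $f(x_0)$, $f(y_t)$ and
$$
\|\operatorname{grad}f(y_t)\|^2=4\big(\|L(y_t)y_t\|^2-f(y_t)^2\big)
$$
to within a small multiple of $\epsilon^2$. For this it uses Lemma 2, together with the fact that $\|\hat Ly_t\|^2$ is the success probability of a block-encoding of $\hat L$.

Place the acceptance thresholds between those of (9) and those of Problem 1. A pair satisfying (9) is then accepted with probability at least $0.9$. A pair with $\omega_t<\omega_*/2$, or whose $y_t$ does not solve Problem 1, is accepted with probability at most $0.1$. Threshold search with $\sigma=|x_0\rangle\langle x_0|^{\otimes k}$ proves Result 5.

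## 5 Discussion and conclusion

Given the tensor factors, a stationary point no worse than the initial guess never requires an exponentially deep circuit or an exponentially unlikely postselection. If the decomposition has polynomially many terms, it does not require exponentially many copies either. For attractive polynomials, the whole computation takes polynomial time.

When the initial guess is good, these stationary points are approximate minima. Suppose that
$$
f(x)-f_{\min}\le\|\operatorname{grad}f(x)\|^2/(2\mu)\qquad\text{whenever }f(x)\le f(x_0)+\epsilon_0 .
$$
Taking $\epsilon=\min\{\epsilon_0,\sqrt{2\mu\delta},\Lambda\}$ gives $f(y)\le f_{\min}+\delta$. For attractive $f$, the running time is then polynomial in the condition number $p^2\Lambda/\mu$. The usual iteration bound for gradient descent is linear in this number, so the corresponding guarantee from [1] is exponential in it.

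We have not obtained a polynomial running time for polynomials with repulsive terms. Result 4 shows that any obstacle there lies in finding a short classical schedule. Our algorithm also requires the factors themselves, whereas [1] needs only the entries of $A$. Finally, our exponents are large, and we have not tried to optimize them.

## Appendix A. Implementing a schedule

We use two standard facts [18, 20].

- Given indexed block-encodings of matrices $B_j$ and a circuit preparing amplitudes $\sqrt{|b_j|}$, where $\sum_j|b_j|\le1$, one use of the indexed encoding block-encodes $\sum_jb_jB_j$. A product is block-encoded with one use of each factor.
- Given a block-encoding of a Hermitian $B$, the unitary $e^{i\tau B}$ can be implemented to error $\xi$ with $O(|\tau|+\log(1/\xi))$ uses.

**Lemma 1.** *For a schedule, write $G_t=G(X_t,V_t)$ and $F_t=\operatorname{sech}(X_t)\,e^{-G_{t-1}}\cdots e^{-G_0}$, so that $F_tx_0=\sqrt{\omega_t}\,y_t$.*

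*(a) If each Hamiltonian has at most $J$ nonzero coefficients, then $F_t$ can be block-encoded to error $\xi$ with $\tilde O(T\beta)=\tilde O(M^8)$ queries and $\mathrm{poly}(M,J,n,\log(1/\xi))$ gates.*

*(b) If two schedules satisfy $\|X_j-X_j'\|\le\theta$ for all $j$, then $\|F_t-F_t'\|\le3T\theta$.*

*Proof.* (a) Both $H_t$ and $V_t$ have weight at most one, so each is block-encoded with one query. We use (3) and
$$
\operatorname{sech}X=\int_{-\infty}^\infty\tfrac12\operatorname{sech}(\pi s/2)\,e^{isX}\,ds . \tag{10}
$$
Both kernels decay exponentially and have absolute integral at most one.

Let $\xi'$ be a small multiple of $\xi/T$. Truncate the integrals to $|s|=O(\log(1/\xi'))$, divide the range into cells of width at most $\xi'/\beta$, and replace $s$ in the exponentials by the midpoint of its cell. Since $\|X_t\|\le6\beta$, the error is $O(\xi')$. The kernels have elementary antiderivatives, so the required amplitudes can be prepared efficiently [21].

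Controlled on the cell, $e^{isX_t}=e^{-is\beta E_t}e^{is\beta H_t}$ takes one Hamiltonian simulation per bit of $s$, and $\tilde O(\beta)$ queries in total. Linear combination then block-encodes $\operatorname{sech}(X_t)$ and the Hermitian matrix $iG_t$. Simulating $iG_t$ for unit time gives $e^{-G_t}$. There are at most $T+1$ factors in $F_t$, and their errors add.

(b) We have $\|e^{isX}-e^{isX'}\|\le|s|\,\|X-X'\|$. The first absolute moments of the kernels in (3) and (10) are $1/6$ and less than $1$, respectively. Since $\|V_j\|\le1$ and $\|V_j-V_j'\|\le2\theta$,
$$
\|G_j-G_j'\|\le\theta+\theta/3\le2\theta,\qquad\|\operatorname{sech}X_t-\operatorname{sech}X_t'\|\le\theta .
$$
Also $\|e^{-G_j}-e^{-G_j'}\|\le\|G_j-G_j'\|$. All factors of $F_t$ are contractions, so their differences add up to at most $(2T+1)\theta$. ∎

## Appendix B. Estimating tangents and bounding gradients

**Lemma 2.** *Let $0<\delta,\chi<1/2$. From $O(p\delta^{-2}\log(N/\chi))$ copies of a real unit vector $y$, and as many queries, one obtains the following with probability at least $1-\chi$:*

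- *a Hamiltonian $\hat L$ of weight at most one, with $O(p\delta^{-2}\log(N/\chi))$ terms, such that $\|\hat L-L(y)\|\le\delta$;*
- *estimates of $f(y)$ and $y^THy$ to within $\delta/2$, for a given $H$ of weight at most one.*

*Proof.* Sample $\alpha$ with probability $|c_\alpha|/\Lambda$. Hadamard tests of $U_1^\alpha,\dots,U_p^\alpha$ on $p$ separate copies give signs $s_1,\dots,s_p$. Given $\alpha$, these are independent and have means $a_i^\alpha(y)$. The random matrix
$$
\Lambda\operatorname{sgn}(c_\alpha)\Big[\sum_j\Big(\prod_{i\ne j}s_i\Big)A_j^\alpha-(p-1)\Big(\prod_is_i\Big)I\Big]
$$
therefore has mean $L(y)$. Its weight is at most $(2p-1)\Lambda\le1$.

Let $\hat L$ be the average of $m$ such samples. By the matrix Hoeffding inequality [22, Theorem 1.3], an average of $m$ independent centered Hermitian $N\times N$ matrices of norm at most two has norm above $\delta$ with probability at most $2Ne^{-m\delta^2/32}$. This proves the first claim.

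The variable $\Lambda\operatorname{sgn}(c_\alpha)\prod_is_i$ has mean $f(y)$, and a Hadamard test of a block-encoding of $H$ has mean $y^THy$. The scalar Hoeffding inequality proves the second claim. ∎

**Lemma 3.** *Let $g(u)=\pm\big(u^THu-h(u)\big)$, where $H$ is real symmetric, $\|H\|\le1$ and $h\in\{f,f_+,f_-\}$. If $g\ge-\delta$ on the unit sphere, then every unit vector $y$ satisfies*
$$
\|\operatorname{grad}g(y)\|\le4\sqrt{g(y)+\delta}.
$$

*Proof.* Along a unit-speed great circle, a quadratic form $a$ whose matrix has norm at most one satisfies $|a|\le1$, $|a'|\le2$ and $|a''|\le4$. A product of $k$ such forms therefore has second derivative of modulus at most $4k^2$. Hence
$$
|f''|\le4p^2\Lambda=\tfrac43,\qquad|f_+''|\le8p(p-1)\Lambda\le\tfrac83,\qquad|f_-''|\le4,
$$
and so $|g''|\le8$.

Let $d=\|\operatorname{grad}g(y)\|$, and move a distance $d/8$ along the great circle in the direction of the negative gradient. Taylor's theorem gives
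$$
-\delta\le g(y)-\frac{d^2}8+4\Big(\frac d8\Big)^2=g(y)-\frac{d^2}{16},
$$
which is the claim. ∎
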